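# When Is Eigenvalue Clipping Optimal for MVDR Beamforming? Order-Constrained Shrinkage in Spiked Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—Spiked-model MVDR beamformers give all noise eigenvalues of the sample covariance matrix one common weight. We ask whether this clipping step is optimal. Consider Gaussian snapshots in white noise, a fixed number $m\ge2$ of spikes $t_1>\dots>t_m$, and a sensor-to-snapshot ratio tending to $c$. We prove that clipping is asymptotically optimal among all shrinkage rules that keep the noise eigenvalues in order, for every steering vector in the signal subspace, if and only if $t_{m-1}t_m\ge c$. The competing rules may be chosen by an oracle. In particular, the beamformer of Yang, McKay and Couillet is optimal in this class whenever all spikes exceed $\sqrt c$. Under the product condition we also find the best rule that keeps *all* eigenvalues in order, a class that contains diagonal loading. Against one interferer of fixed nonzero correlation with the steering vector and least favorable power, its limiting SINR grows only like $\mathrm{SNR}^{2/3}$, whereas that of the best clipped beamformer grows linearly. Finally, we give a closed-form estimate of the best clipped beamformer that remains consistent when spikes lie at or below $\sqrt c$.

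**Index Terms**—MVDR beamforming, eigenvalue clipping, order-preserving shrinkage, spiked covariance model.

## I. INTRODUCTION

The minimum variance distortionless response (MVDR) beamformer [2] depends on an inverse covariance matrix that has to be learned from data. When the numbers of sensors and snapshots are comparable, the usual practice is to keep the eigenvectors of the sample covariance matrix (SCM) and modify its eigenvalues. Diagonal loading [3], [4] and eigenspace beamforming [5] are the best known examples.

Yang, McKay and Couillet [1] adapted this practice to the spiked structure of array data. They clip the noise eigenvalues to a common level and optimize the remaining weights for the MVDR objective. In their simulations, the result beats optimally tuned diagonal loading and the spiked-model estimators of [6]. Two features of their solution call for an explanation. First, clipping is imposed at the outset, so that only finitely many weights are optimized. Second, the solution typically places the weakest spike *below* the noise floor, which reverses the order of the sample eigenvalues. Under Stein's loss, such reversals make an estimator inadmissible [7]. We therefore ask two questions. Could any ordered treatment of the noise eigenvalues improve on clipping? And is the reversal necessary?

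Earlier optimality results do not settle these questions. The rules of [6] are derived for rotation-invariant losses. Those of [8] and [9] concern target directions that are respectively isotropic and least favorable. For linear regression, Lecoiu, Mukherjee and Sur [10] determine the optimal spectral filter in spiked models, and Lu, Goodhill and Hu [11] approach the optimal filter for general covariances. Neither optimization has an order constraint. Closest in spirit is the theorem of Kim et al. [12] that principal component regression matches every filter in a different monotone class, up to a constant factor. Minimax bounds for beamforming in fixed dimension are given in [13]. To our knowledge, the exact optimum under an order constraint has not been determined.

We answer both questions for Gaussian snapshots with finitely many spikes, as the dimension and sample size grow proportionally. Among rules that keep the noise eigenvalues in order, clipping is optimal for every steering vector in the signal subspace exactly when the product of the two smallest spikes is at least $c$. This is weaker than the usual requirement that every spike exceed the phase transition point $\sqrt c$ [14]. Under the same condition we solve the problem in which all eigenvalues must stay in order. With one correlated interferer of least favorable power, that optimum has a signal-to-interference-plus-noise ratio (SINR) of order only $\mathrm{SNR}^{2/3}$, so the reversal is necessary. We also show that the optimal clipped weights can be estimated below the phase transition, where [1, Sec. III-D] regards this as impossible.

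The proofs rest on one observation. The sample noise eigenvectors retain part of each spike direction, distributed according to a tilted Marchenko–Pastur law (see, e.g., [15]). These laws are ordered by likelihood ratio, and the residual of the clipped solution changes sign only once along that order. A classical single-crossing argument [16] then certifies optimality against all ordered rules at once.

## II. BACKGROUND

### A. Signal model and output power

An array of $N$ sensors records $n$ snapshots. They contain a signal of interest (SoI) with known unit steering vector $a$ and power $p$, independent interferers, and white noise of known variance, normalized to one. The covariance matrix is
$$
C=I+\sum_{j=1}^m t_jv_jv_j^H
$$
with orthonormal $v_j$. Since the SoI is present, $a$ lies in the span of the $v_j$. Put $k_j=|v_j^Ha|^2$, so that $\sum_jk_j=1$.

A beamformer $h$ with $h^Ha=1$ has output power and SINR
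$$
\rho(h)=h^HCh,\qquad \mathrm{SINR}=\frac{p}{\rho(h)-p}.
$$
The smallest possible output power is $\rho_{\min}=1/(a^HC^{-1}a)$.

**Assumption 1.**

a. The snapshots are independent $\mathcal{CN}(0,C)$ vectors, and $c_N=N/n\to c\in(0,\infty)$.

b. The number $m\ge2$ is fixed and $a\in\operatorname{span}(v_1,\dots,v_m)$. The $t_j$ and $k_j$ converge to limits, denoted by the same letters, with $t_1>\dots>t_m\ge0$.

**Remark 1.** The spikes may lie below, at or above $\sqrt c$. Allowing $t_m=0$ also covers SoI-free training. In that case $v_m$ is the direction of the part of $a$ orthogonal to the interferers, and $\rho$ is the interference-plus-noise power. If only one $k_j$ is positive, the matched filter $h=a$ is asymptotically ideal. For a uniform linear array, the nontrivial case therefore involves an interferer within $O(1/N)$ of the look direction.

### B. Three classes of shrinkage beamformers

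Write the SCM as $S=\sum_i\lambda_iu_iu_i^H$ with $\lambda_1\ge\dots\ge\lambda_N$, and put $\pi_i=|u_i^Ha|^2$. The inverse covariance estimate $\sum_i\eta_iu_iu_i^H$ gives the beamformer
$$
h=\frac{\sum_i\eta_iu_iu_i^Ha}{\sum_i\eta_i\pi_i}. \tag{1}
$$
We allow any real weights that make the denominator positive and that agree on equal eigenvalues. Fix integers $K=K_N$ with $m\le K=o(N)$, and consider three sets of beamformers (1):

- the **clipped** class $\mathcal C$, where $\eta_{K+1}=\dots=\eta_N$;
- the **bulk-ordered** class $\mathcal B$, where $\eta_{K+1}\le\dots\le\eta_N$;
- the **order-preserving** class $\mathcal O$, where $0\le\eta_1\le\dots\le\eta_N$.

The first $K$ weights are unrestricted in $\mathcal C$ and $\mathcal B$, and $\mathcal C\cup\mathcal O\subset\mathcal B$. The class $\mathcal C$ contains the beamformers of [1] and [5]. The class $\mathcal O$ contains sample matrix inversion, diagonal loading, and every other nondecreasing positive transformation of the sample eigenvalues.

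All infima over these classes are taken with both $S$ and $C$ in hand. They therefore bound every method of choosing the weights, including oracle tuning.

## III. OPTIMAL SHRINKAGE UNDER ORDER CONSTRAINTS

### A. Optimality of clipping

Let $m_0$ be the number of spikes with $t_j>\sqrt c$. Define
$$
s_j=\begin{cases}\dfrac{1-c/t_j^2}{1+c/t_j},&j\le m_0,\\[2mm] 0,&j>m_0,\end{cases}
\qquad
\omega_j=\frac{1-s_j}{1+t_js_j}=\min\Big\{1,\frac c{t_j^2}\Big\}.
$$
For $w\in\mathbb R^m$, let $h[w]$ be the clipped beamformer with $\eta_j=1+w_j$ for $j\le m_0$ and $\eta_i=1$ otherwise. Set
$$
w_j(\tau)=\frac{\tau-t_j}{1+t_js_j},\qquad
\tau^*=\frac{\sum_jk_j\omega_jt_j}{\sum_jk_j\omega_j},\qquad h^*=h[w(\tau^*)], \tag{2}
$$
and define $\bar\rho_{\rm clip}$ by
$$
\frac1{\bar\rho_{\rm clip}}=\sum_j\frac{k_j(1-\omega_j)}{1+t_j}+\frac{\sum_jk_j\omega_j}{1+\tau^*}. \tag{3}
$$

**Theorem 1.** *[Optimality of clipping] Under Assumption 1, the following hold almost surely.*

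*(a) Both $\rho(h^*)$ and $\inf_{h\in\mathcal C}\rho(h)$ converge to $\bar\rho_{\rm clip}$.*

*(b) If*
$$
t_{m-1}t_m\ge c, \tag{4}
$$
*then $\inf_{h\in\mathcal B}\rho(h)\to\bar\rho_{\rm clip}$. Moreover, for every fixed $L$, uniformly over $h\in\mathcal B$ with $\|h\|\le L$,*
$$
\rho(h)\ge\bar\rho_{\rm clip}+\|h-h^*\|^2-o(1). \tag{5}
$$

*Proof:* See Appendix B.

For $j\le m_0$ we have
$$
w_j(\tau)=\frac{(t_j+c)(\tau-t_j)}{t_j(1+t_j)},\qquad
1+w_j(\tau)=\frac{c\tau/t_j+1-c+\tau}{1+t_j}. \tag{6}
$$
If $t_m>\sqrt c$, then (4) holds and $\tau^*=(\sum_jk_j/t_j)/(\sum_jk_j/t_j^2)$, so the weights (2) are exactly those of [1, Theorem 2]. Under the assumptions of [1], that beamformer is thus optimal in the whole of $\mathcal B$. By (5), every asymptotically optimal member of $\mathcal B$ approaches it.

**Remark 2.** By (6), all weights are positive when $\tau^*>c-1$. For large $c$ some may be negative, which is why we allow real weights in (1).

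### B. Sharpness of the conditions

**Theorem 2.** *[Sharpness] Let Assumption 1 hold.*

*(a) If $t_{m-1}t_m<c$, $k_{m-1}k_m>0$ and $k_{m-1}+k_m=1$, then almost surely $\limsup\inf_{h\in\mathcal B}\rho(h)<\bar\rho_{\rm clip}$.*

*(b) If $t_{m-1}t_m>c$ and at least two $k_j$ are positive, then a beamformer (1) with two bulk weights, in reversed order, has almost surely $\limsup\rho<\bar\rho_{\rm clip}$.*

*Proof:* See Appendix B.

Together, Theorems 1(b) and 2(a) show that clipping is optimal in $\mathcal B$ for every steering vector in the signal subspace if and only if (4) holds. Theorem 2(b) shows that the order constraint cannot be dropped.

The mechanism is as follows. Under (4), a weaker spike is concentrated more heavily on the upper end of the noise bulk than a stronger one. The clipped solution would gain by emphasizing the weaker spikes further, so it would prefer larger weights on larger noise eigenvalues. The order constraint forbids this, and the best feasible profile is flat.

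### C. The best order-preserving beamformer

Truncate the weights to $[-1,0]$ by setting
$$
\tilde w_j(\tau)=\min\{0,\max\{-1,w_j(\tau)\}\},
$$
and consider the equation
$$
\sum_{t_j\le\tau}k_j(t_j-\tau)+\sum_{t_j>\tau}k_j(1-s_j)\big[t_j(1+s_j\tilde w_j(\tau))-\tau\big]=0. \tag{7}
$$

**Theorem 3.** *[Order-preserving optimum] Let Assumption 1 and (4) hold. Then (7) has a unique root $\tilde\tau\in[t_m,t_1]$. Almost surely,*
$$
\inf_{h\in\mathcal O}\rho(h)\to\bar\rho_{\rm op}=\frac{1+\tilde\tau}{1+\sum_jk_js_j\tilde w_j(\tilde\tau)},
$$
*and this limit is attained by $h[\tilde w(\tilde\tau)]\in\mathcal O$. If also $t_m>\sqrt c$ and at least two $k_j$ are positive, then $\bar\rho_{\rm op}>\bar\rho_{\rm clip}$.*

*Proof:* See Appendix B.

The best order-preserving rule is again clipped, and it treats the weakest spike as noise however large that spike is. The last assertion proves an asymptotic form of a numerical finding of [1]. When all spikes exceed $\sqrt c$ and at least two $k_j$ are positive, their beamformer is strictly better than oracle diagonal loading, and indeed than every order-preserving rule.

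### D. Estimated optimal weights at all spike strengths

The weights (2) involve the spikes below $\sqrt c$, which are not revealed by the leading eigenpairs. However, those spikes enter only through the sums $\sum k_j$ and $\sum k_jt_j$. Both can be recovered by subtraction, from $\|a\|^2$ and $a^HSa$.

**Algorithm 1.** Clipped beamformer without a threshold assumption

1. For $i\le K$, put $\beta_i=\max\{\lambda_i-1-c_N,\,2\sqrt{c_N}\}$ and $\hat t_i=\big(\beta_i+\sqrt{\beta_i^2-4c_N}\big)/2$.
2. Compute
$$
\hat\tau=\frac{a^HSa-1-\sum_{i\le K}(\hat t_i+c_N)\pi_i}{1-\sum_{i\le K}(1+c_N/\hat t_i)\pi_i},\qquad
\hat w_i=\frac{(\hat t_i+c_N)(\hat\tau-\hat t_i)}{\hat t_i(1+\hat t_i)}.
$$
3. Return the beamformer $\hat h$ given by (1), with $\eta_i=1+\hat w_i$ for $i\le K$ and $\eta_i=1$ for $i>K$.

**Theorem 4.** *[Consistency] Under Assumption 1, for any $m\le K=o(N)$, almost surely $\|\hat h-h^*\|\to0$. Hence $\hat h$ is asymptotically optimal in $\mathcal C$, and also in $\mathcal B$ when (4) holds.*

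*Proof:* See Appendix C.

The algorithm needs only an upper bound on $m$. It never divides by the overlap $s_j$, which vanishes at the phase transition.

## IV. ONE INTERFERER: HIGH-SNR LAW AND NUMERICAL VALUES

Let
$$
C=I+paa^H+qa_2a_2^H,\qquad \|a_2\|=1,\qquad |a^Ha_2|^2=\alpha\in(0,1).
$$
Here $p$ is the SNR and $q$ is the interference-to-noise ratio (INR). We have $t_1t_2=pq(1-\alpha)$ and $k_1,k_2>0$. By Theorems 1 and 2, clipping is optimal in $\mathcal B$ exactly when
$$
pq(1-\alpha)\ge c .
$$
With SoI-free training, $t_2=0$, and clipping is never optimal in $\mathcal B$.

### A. The cost of preserving the order

Write $\mathrm{SINR}_{\rm clip}=p/(\bar\rho_{\rm clip}-p)$ and $\mathrm{SINR}_{\rm op}=p/(\bar\rho_{\rm op}-p)$. In these quantities the limit $N,n\to\infty$ has already been taken.

**Theorem 5.** *[Two-thirds law] Fix $c>0$ and $\alpha\in(0,1)$. As $p\to\infty$,*
$$
\inf_{q\ge1}\mathrm{SINR}_{\rm op}\sim\frac{3}{(4c)^{1/3}}\left(\frac{(1-\alpha)p}{\alpha}\right)^{2/3}.
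$$
*In contrast, for all sufficiently large $p$,*
$$
\inf_{q\ge1}\mathrm{SINR}_{\rm clip}\ge\frac{(1-\alpha)p}{1+2\alpha\sqrt c}.
$$

*Proof:* See Appendix D.

The damaging interferer has power of order $p^{1/3}$. Nulling it requires a large weight on the second sample eigenvector. An order-preserving rule must give at least that weight to all noise eigenvectors, and these carry a leaked part of the strong SoI. The exponent $2/3$ is familiar from the saturation of Tikhonov regularization [17]. Here it binds every order-preserving rule.

### B. Numerical values

Table I evaluates the limiting formulas; it is not a simulation. In the first row, $t_2<\sqrt c$. The prescription of [1, Sec. III-D] then retains a single spike and reduces to the matched filter.

**TABLE I.** Limiting SINR in dB, for $c=\alpha=1/2$.

| SNR (dB) | INR (dB) | Known $C$ | Algorithm 1 | Best in $\mathcal O$ | Rule of [1] | Matched filter |
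|---|---|---|---|---|---|---|
| 0 | 30 | −3.0 | −3.0 | −3.0 | −27.0 | −27.0 |
| 30 | 10 | 27.4 | 27.2 | 23.0 | 27.2 | 22.2 |
| 60 | 20 | 57.0 | 57.0 | 43.9 | 57.0 | 42.9 |

## V. CONCLUSION

In the Gaussian spiked model, the condition $t_{m-1}t_m\ge c$ characterizes when clipping is optimal among bulk-ordered rules for all steering vectors in the signal subspace. Under this condition, the best order-preserving rule is also explicit, and its SINR loss can be unbounded at high SNR.

Our results are asymptotic, and they assume white noise, a fixed number of sources and an exact steering vector. We have not determined the optima over $\mathcal B$ and $\mathcal O$ when (4) fails, nor the finite-sample behavior of Algorithm 1.

## APPENDIX A
## SPECTRAL MEASURES OF THE SPIKES

All limits in $N$ below hold almost surely. Let $\mu$ be the Marchenko–Pastur law with ratio $c$, including its atom at zero when $c>1$. Its continuous part is supported on $[x_-,x_+]$, where $x_\pm=(1\pm\sqrt c)^2$. Put
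$$
\phi(t)=(1+t)(1+c/t)\ge x_+,\qquad \phi(0)=\infty,
$$
and let $\nu_j$ be the probability measure proportional to
$$
\frac{\mu(dx)}{1-x/\phi(t_j)}.
$$
Write $V=[v_1,\dots,v_m]$ and $\Pi=\sum_{i>m_0}u_iu_i^H$. For a set $J$, let $\Pi_J$ be the part of this sum with $\lambda_i\in J$.

**Lemma 1.** *(i) For $j\le m_0$, we have $\lambda_j\to\phi(t_j)$, $|v_j^Hu_j|^2\to s_j$, and $v_l^Hu_j\to0$ for $l\ne j$. Both $\lambda_{m_0+1}$ and $\lambda_{K+1}$ tend to $x_+$.*

*(ii) Uniformly over intervals $J$,*
$$
V^H\Pi_JV\to\operatorname{diag}\big((1-s_j)\nu_j(J)\big).
$$

*Proof:* Write $S=C^{1/2}WC^{1/2}$, where $W$ is a white sample covariance matrix. The limits of $\lambda_1,\dots,\lambda_{m_0+1}$ are those proved in [18]. That result applies because replacing the spikes by their limits changes $S$ by $o(1)$ in norm. The limit of $\lambda_{K+1}$ then follows from the Marchenko–Pastur theorem and $K=o(N)$.

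For $\operatorname{Im}z>0$, the isotropic law [19] gives $V^H(W-z)^{-1}V\to G(z)I$, where
$$
G(z)=\int\frac{\mu(dx)}{x-z},\qquad czG^2+(z+c-1)G+1=0.
$$
We have $S-z=C^{1/2}(W-zC^{-1})C^{1/2}$, and $I-C^{-1}$ is supported on the range of $V$. The Woodbury identity therefore yields $V^H(S-z)^{-1}V\to\operatorname{diag}(G_{t_j}(z))$, where
$$
G_t=\frac{G}{1+t+tzG}=\frac{c(1+t)G+t}{(1+t)(t+c)-tz}.
$$
The second equality uses the quadratic equation for $G$. Thus $G_0=G$, and for $t>0$, with $\phi=\phi(t)$,
$$
G_t(z)=\frac{c(1+t)}t\int\frac{\mu(dx)}{(\phi-x)(x-z)}+\frac{1+c(1+t)G(\phi)/t}{\phi-z}.
$$
Since $G(\phi(t))=-1/(c+\max\{t,c/t\})$, the last numerator equals $s_j$ when $t=t_j$. Also $G_t(z)\sim-1/z$ at infinity. Hence $G_{t_j}$ is the Stieltjes transform of $(1-s_j)\nu_j+s_j\delta_{\phi(t_j)}$.

The matrix spectral measure $\sum_iV^Hu_iu_i^HV\,\delta_{\lambda_i}$ thus converges weakly to the diagonal matrix of these measures. Its isolated atoms above $x_+$ give the rest of (i).

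The bulk limits have no atoms, except at zero when $c>1$. In that case the nonzero eigenvalues of $W$ eventually exceed $x_-/2$ [20], and so do those of $S$, because $C\succeq I$. The distribution functions therefore converge uniformly, which proves (ii). ∎

**Lemma 2.** *Let $I$ be an interval with $\mu(I)>0$, let $g$ be bounded and nonincreasing on $I$, and put*
$$
\gamma_j=\frac1{\nu_j(I)}\int_Ig\,d\nu_j. \tag{8}
$$
*If (4) holds, then $\gamma_1\ge\dots\ge\gamma_m$. Moreover, without assuming (4), for $x_0\in(x_-,x_+)$ the difference $\nu_j([0,x_0])-\nu_{j+1}([0,x_0])$ has the sign of $t_jt_{j+1}-c$.*

*Proof:* For $t>t'>0$,
$$
\phi(t)-\phi(t')=(t-t')\Big(1-\frac c{tt'}\Big).
$$
So $\phi(t_j)-\phi(t_{j+1})$ has the sign of $t_jt_{j+1}-c$, and this remains true when $t_{j+1}=0$. The likelihood ratio
$$
\frac{d\nu_{j+1}}{d\nu_j}(x)\propto\frac{1-x/\phi(t_j)}{1-x/\phi(t_{j+1})}
$$
is strictly increasing, constant or strictly decreasing according as that sign is positive, zero or negative. Both claims follow from Chebyshev's association inequality, since (4) implies $t_jt_{j+1}\ge c$ for every $j$. ∎

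## APPENDIX B
## PROOFS OF THEOREMS 1–3

### A. The residual

Fix $\tau\ge0$ and $w\in\mathbb R^m$, and define
$$
f=a+\sum_{j\le m_0}w_ju_ju_j^Ha,\qquad r=Cf-(1+\tau)a,
$$
$$
y_j=t_j(1+s_jw_j)-\tau,\qquad d_j=k_j(1-s_j)y_j,\qquad e_j=k_js_j(y_j+w_j).
$$
By Lemma 1(i), $v_j^Hf=(1+s_jw_j)v_j^Ha+o(1)$. Since $a=\sum_jv_jv_j^Ha$, it follows that
$$
r=y+\sum_{j\le m_0}w_ju_ju_j^Ha+o(1),\qquad y=\sum_jy_jv_jv_j^Ha .
$$
Consequently,
$$
\Pi r=\Pi y+o(1),\qquad u_j^Hr=(y_j+w_j)u_j^Ha+o(1)\quad(j\le m_0). \tag{9}
$$
Lemma 1 also gives
$$
a^Hf\to b=1+\sum_jk_js_jw_j,\qquad f^Hr\to\sum_jd_j+\sum_j(1+w_j)e_j. \tag{10}
$$

Call $(\tau,w)$ *balanced* if the last limit is zero. Then $f^HCf\to(1+\tau)b$. Since $f^HCf\ge\|\Pi a\|^2$, which has a positive limit, we have $b>0$. Thus $h[w]=f/(a^Hf)$ is well defined for large $N$, and
$$
\rho(h[w])\to(1+\tau)/b,\qquad h[w]^Hr\to0. \tag{11}
$$
For any $h$ with $h^Ha=1$, the vector $D=h-h[w]$ is orthogonal to $a$. Therefore
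$$
\rho(h)=\rho(h[w])+D^HCD+\frac{2\operatorname{Re}D^Hr}{a^Hf}. \tag{12}
$$

To prove that a balanced $h[w]$ is optimal in a class containing it, it is enough to show that
$$
\operatorname{Re}h^Hr\ge-o(1)\quad\text{uniformly over that class with }\|h\|\le L, \tag{13}
$$
for every fixed $L$. Indeed, $C\succeq I$, so $\rho(h)>L^2$ whenever $\|h\|>L$.

### B. A uniform estimate on the bulk

Write $h\in\mathcal B$ as $h=g(S)a$. Here $g$ interpolates the normalized weights linearly between the sample eigenvalues and is constant outside their range. Then $g$ is nonincreasing on $[0,\lambda_{K+1}]$.

**Lemma 3.** *Fix $L$ and $\varepsilon\in(0,1/2)$. There are an interval $I=[\xi_1,\xi_2]$ with $\xi_2<x_+$ and a constant $M$ such that, for large $N$ and uniformly over $h\in\mathcal B$ with $\|h\|\le L$, we have $|g|\le M$ on $I$ and*
$$
\Big|h^H\Pi r-\sum_jd_j\gamma_j\Big|\le A_L\varepsilon+o(1).
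$$
*Here $\gamma_j$ is given by (8), and $A_L$ does not depend on $\varepsilon$.*

*Proof:* Choose $\xi_2\in(x_-,x_+)$, with $\xi_1=0$ if $c>1$ and $\xi_1\in(x_-,\xi_2)$ otherwise, so that $\nu_j(I)\ge1-\varepsilon^2$ for all $j$. Fix $\xi_3\in(\xi_2,x_+)$. Eventually $\lambda_{K+1}>\xi_3$.

By Lemma 1(ii), the sums of the $\pi_i$ over $\lambda_i\in[0,\xi_1]$ and over $\lambda_i\in[\xi_2,\xi_3]$ have positive limits. Since $\sum_ig(\lambda_i)^2\pi_i\le L^2$, monotonicity gives $g(\xi_1)\le M$ and $g(\xi_2)\ge-M$ for some $M=M(L,\varepsilon)$. Thus $g$ and $g^2$ are uniformly bounded and have uniformly bounded variation on $I$.

Integration by parts and Lemma 1(ii) now give, uniformly in $g$ and for $l=1,2$,
$$
V^Hg(S)^l\,\Pi_IV=\operatorname{diag}\Big((1-s_j)\int_Ig^l\,d\nu_j\Big)+o(1).
$$
The case $l=2$ shows that $k_j(1-s_j)\int_Ig^2\,d\nu_j\le L^2+o(1)$. Hence $|d_j\gamma_j|$ is eventually bounded independently of $\varepsilon$. The case $l=1$ gives
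$$
h^H\Pi_Iy=\sum_jd_j\nu_j(I)\gamma_j+o(1).
$$
Finally,
$$
|h^H(\Pi-\Pi_I)y|\le L\|(\Pi-\Pi_I)y\|\le L\varepsilon\|y\|+o(1).
$$
Combining these estimates with (9) proves the lemma. ∎

### C. Proof of Theorem 1

Take $\tau=\tau^*$ and $w=w(\tau^*)$. Then
$$
y_j=-w_j,\qquad e_j=0,\qquad d_j=k_j\omega_j(t_j-\tau^*).
$$
By (2), $\sum_jd_j=0$, so the pair is balanced. Moreover,
$$
s_jw_j=(1-\omega_j)\frac{\tau^*-t_j}{1+t_j},
$$
which turns the limit in (11) into (3). By (9), $u_j^Hr\to0$ for $j\le m_0$. Hence $h^Hr=h^H\Pi r+o(1)$ uniformly for $\|h\|\le L$.

If $h\in\mathcal C$, all $\gamma_j$ are equal, so $\sum_jd_j\gamma_j=0$. Lemma 3 with $\varepsilon\downarrow0$ gives (13), which proves (a).

Now assume (4) and let $h\in\mathcal B$. Let $j_0$ be the largest index with $t_{j_0}\ge\tau$. Then $d_j\ge0$ for $j\le j_0$ and $d_j\le0$ for $j>j_0$. By Lemma 2, $d_j(\gamma_j-\gamma_{j_0})\ge0$ for every $j$. Therefore
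$$
\sum_jd_j\gamma_j\ge\gamma_{j_0}\sum_jd_j. \tag{14}
$$
The right side is zero, and Lemma 3 again gives (13). Together with (12) and $C\succeq I$, this proves (b). ∎

### D. Proof of Theorem 2

Keep $(\tau,w)$ as in the preceding proof, and fix $x_0\in(x_-,x_+)$. Let $z=\Pi_{[0,x_0]}a$, and let $h_\theta$ be $f+\theta z$ normalized to unit gain. This beamformer has bulk weight $1+\theta$ up to $x_0$ and $1$ above it. By (9) and Lemma 1,
$$
z^Hr\to H=\sum_jd_j\nu_j([0,x_0]).
$$
Since
$$
h_\theta-h^*=\frac{\theta\,(z-(a^Hz)h^*)}{a^Hf+\theta a^Hz},
$$
equations (11) and (12) give, for small $\theta$,
$$
\limsup\rho(h_\theta)\le\bar\rho_{\rm clip}+2\theta H/b^2+O(\theta^2).
$$

In case (a), $d_{m-1}=-d_m>0$ and all other $d_j$ vanish. Lemma 2 gives $H<0$. A small $\theta>0$ then improves on $\bar\rho_{\rm clip}$, and $h_\theta\in\mathcal B$.

In case (b), $\nu_j([0,x_0])$ is strictly decreasing in $j$, and some $d_j$ with $j>j_0$ is negative. The argument for (14) gives $H>0$. A small $\theta<0$ then improves on $\bar\rho_{\rm clip}$. ∎

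### E. Proof of Theorem 3

For $t_j>\tau$, the bracket in (7) equals
$$
\max\Big\{\frac{t_j-\tau}{1+t_js_j},\ t_j(1-s_j)-\tau\Big\}.
$$
It is positive, strictly decreasing in $\tau$, and tends to zero as $\tau\uparrow t_j$. The left side of (7) is therefore continuous and strictly decreasing. It is nonnegative at $t_m$ and nonpositive at $t_1$, so it has a unique root $\tilde\tau$.

Take $\tau=\tilde\tau$ and $w=\tilde w(\tilde\tau)$. The last expression in (6) has a nonincreasing numerator and an increasing denominator as functions of $t_j$. Its positive part is thus nonincreasing, and
$$
0\le1+w_1\le\dots\le1+w_{m_0}\le1 .
$$
So the weights are order-preserving. The residual coefficients satisfy the following.

- If $t_j\le\tau$, then $w_j=0$ and $y_j=t_j-\tau\le0$.
- If $t_j>\tau$, then $y_j>0$ and $y_j+w_j\ge0$, with equality unless $w_j=-1$.

Equation (7) thus reads
$$
\sum_jd_j+\sum_{t_j\le\tau}e_j=0, \tag{15}
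$$
and by (10) the pair is balanced.

Let $h\in\mathcal O$ with $\|h\|\le L$, and define $j_0$ as before. For $j\le m_0$, we have $0\le g(\lambda_j)\le\gamma_{j_0}\le M$. By (9),
$$
\operatorname{Re}h^Hu_ju_j^Hr=e_jg(\lambda_j)+o(1).
$$
This is at least $-o(1)$ when $t_j>\tau$, and at least $e_j\gamma_{j_0}-o(1)$ when $t_j\le\tau$. The signs of the $d_j$ are as before, so (14) still holds. Lemma 3 and (15) give
$$
\operatorname{Re}h^Hr\ge\gamma_{j_0}\Big(\sum_jd_j+\sum_{t_j\le\tau}e_j\Big)-A_L\varepsilon-o(1)=-A_L\varepsilon-o(1).
$$
This proves (13), and hence optimality.

For the strict inequality, let $j$ be the largest index with $k_j>0$. Then $t_j<\tau^*$, so $w_j(\tau^*)>0\ge\tilde w_j(\tilde\tau)$. The two beamformers therefore have different ratios between the weight on $u_j$ and the bulk weight. Both $\pi_j$ and $\|\Pi a\|^2$ have positive limits, so $\|h[\tilde w(\tilde\tau)]-h^*\|$ stays bounded away from zero. Now (5) gives $\bar\rho_{\rm op}>\bar\rho_{\rm clip}$. ∎

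## APPENDIX C
## PROOF OF THEOREM 4

For $j\le m_0$, Lemma 1 gives $\hat t_j\to t_j$ and $\pi_j\to s_jk_j$. We also have
$$
(1+c/t_j)s_j=1-\omega_j,\qquad (t_j+c)s_j=t_j(1-\omega_j).
$$
For $m_0<i\le K$, uniformly in $i$, $\lambda_i\to x_+$ and $\hat t_i\to\sqrt c$. No $\nu_j$ has an atom at $x_+$, so $\sum_{m_0<i\le K}\pi_i\to0$. Finally, $a^HSa\to1+\sum_jk_jt_j$.

Since $\omega_j=1$ for $j>m_0$, the numerator of $\hat\tau$ tends to $\sum_jk_j\omega_jt_j$ and its denominator tends to $\sum_jk_j\omega_j>0$. Hence $\hat\tau\to\tau^*$, and $\hat w_j\to w_j(\tau^*)$ for $j\le m_0$.

The remaining $\hat w_i$ are uniformly bounded, so their contribution to the numerator of (1) vanishes in norm. The denominator of (1) tends to $b>0$. Thus $\|\hat h-h^*\|\to0$, and Theorem 1 applies. ∎

## APPENDIX D
## PROOF OF THEOREM 5

We have $t_1+t_2=p+q$ and $t_1t_2=pq(1-\alpha)$. Hence
$$
p\le t_1\le p+q,\qquad t_2\ge\tfrac12(1-\alpha)\min\{p,q\}. \tag{16}
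$$
For large $p$, condition (4) holds for every $q\ge1$.

Put $\ell_j=1+t_j$. Computing $a^HCa$ and $a^HC^2a$ gives
$$
\Delta:=k_1k_2(t_1-t_2)^2=q^2\alpha(1-\alpha),\qquad
\kappa:=k_1\ell_2+k_2\ell_1=1+q(1-\alpha).
$$
It follows that
$$
\rho_{\min}=\frac{\ell_1\ell_2}\kappa,\qquad
a^HCa=\rho_{\min}+\frac\Delta\kappa,\qquad
\frac\Delta\kappa\le\alpha q,\qquad
0\le\rho_{\min}-p\le\frac1{1-\alpha}. \tag{17}
$$
For $m=2$, equation (3) reads
$$
\frac1{\rho_{\min}}-\frac1{\bar\rho_{\rm clip}}=\frac{\Delta}{\ell_1\ell_2\,(k_1\ell_1/\omega_2+k_2\ell_2/\omega_1)}.
$$
By (17), this is equivalent to
$$
\bar\rho_{\rm clip}-\rho_{\min}=\frac{\Delta/\kappa}{1+\Xi},\qquad
\Xi=\frac{k_1\ell_1(\omega_2^{-1}-1)+k_2\ell_2(\omega_1^{-1}-1)}{\rho_{\min}}. \tag{18}
$$

For the order-preserving optimum, $t_2<\tilde\tau<t_1$, so $\tilde w_2=0$. If $c\le1$ or $t_2\ge c$, then (6) shows that $\tilde w_1$ is not truncated. Equation (7) then becomes the equation for $\tau^*$ with $\omega_2$ replaced by $1$. Thus $\bar\rho_{\rm op}$ is given by (18) with the same replacement. (These formulas produce Table I.)

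If $t_2<c$ and $p$ is large, then $q$ is bounded by (16). Since $a\in\mathcal O$, (17) gives $\bar\rho_{\rm op}-\rho_{\min}=O(1)$.

If $t_2\ge c$, the value of $\Xi$ for the order-preserving optimum is
$$
\Xi_{\rm op}=\frac{\Delta\kappa}{c\,\ell_1}\cdot\frac{t_1^2-c}{k_1(t_1-t_2)^2}.
$$
The second factor is at least $1-c/p^2$. With $B=\alpha(1-\alpha)^2/c$, we obtain
$$
\bar\rho_{\rm op}-\rho_{\min}\le\frac{\alpha q}{1+(1-c/p^2)\,Bq^3/(1+p+q)}. \tag{19}
$$
For $q\ge\sqrt p$, the right side is $O(1)$. For $q\le\sqrt p$, it is at most $1+o(1)$ times
$$
\max_{q>0}\frac{\alpha q}{1+Bq^3/p}=\frac{2\alpha}3\Big(\frac p{2B}\Big)^{1/3}
=\frac{(4cp)^{1/3}}3\Big(\frac\alpha{1-\alpha}\Big)^{2/3}. \tag{20}
$$
The maximum is attained at $q=(p/2B)^{1/3}$. For this choice, $t_1/p\to1$, $t_2\to\infty$, $t_2/t_1\to0$ and $k_1\to1$. Every estimate leading to (19) is then an asymptotic equality. Hence $\sup_{q\ge1}(\bar\rho_{\rm op}-p)$ is asymptotic to (20), which proves the first assertion.

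For the clipped optimum, $\omega_1\le\omega_2$ and $k_1\ell_1+k_2\ell_2\ge\rho_{\min}$, so $1+\Xi\ge1/\omega_2$. If $q\le p$, then $\omega_2\le\sqrt c/t_2$ and (16)–(18) give
$$
\bar\rho_{\rm clip}-\rho_{\min}\le\frac{\alpha q\sqrt c}{t_2}\le\frac{2\alpha\sqrt c}{1-\alpha}.
$$
If $q>p$, the same bound holds for large $p$, because $\bar\rho_{\rm clip}\le\bar\rho_{\rm op}$ and the right side of (19) is $O(1/p)$. Adding $\rho_{\min}-p\le1/(1-\alpha)$ proves the second assertion. ∎
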